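# Block-sorting compressors classify close sources but not distant ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text can be classified by appending it to a sample of each source and choosing the sample after which it compresses best. We determine when this works for the block-sorting compressor, that is, the Burrows–Wheeler transform followed by the book stack code. For Markov sources the answer is given by an explicit exponent $\kappa$. The method is consistent if $\kappa>1/2$, and its error probability tends to $1/2$ if $\kappa<1/2$. The failure occurs when the sources are far apart.

**Keywords:** data compression, classification, three-sample problem, Burrows–Wheeler transform, book stack, move-to-front.

## I. Introduction

Compressors have long been used to recognize languages and authors [2], [3]; a recent survey is [4]. Ryabko, Guskov and Selivanova [1] treat this practice as a statistical problem. Given samples $x,y$ of two sources and a new text $u$, they attribute $u$ to the sample whose compressed length grows less when $u$ is appended. Their argument assumes that these increments approximate minus the logarithms of the true conditional probabilities.

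One of the compressors named in [1] is the Burrows–Wheeler transform [5] with the book stack, or move-to-front, code [6]. This compressor builds no model of $x$ with which to encode $u$. It shuffles the letters of the two texts together. We ask which sources it can tell apart.

An example shows what happens. Let $x$ and $u$ be tosses of a coin with probability of heads $p$, and let $y$ be tosses of a coin with probability $1-p$, all of the same growing length. For $p=0.49$ or $p=0.1$ the method is eventually right. For $p=0.05$ or $p=0.01$, where a glance at the texts gives the answer, it is right with probability tending to $1/2$. The change occurs at $p=(2-\sqrt3)/4$.

The compression rate of block sorting was analysed in [7], [8]. The effect studied here is of smaller order than the text length, so the rate does not reveal it. Consistent divergence estimators have been built from Lempel–Ziv parsing [9] and from block sorting [10], and the mixing of two texts under sorting was proposed as a distance in [11]. These methods use the origin of each letter, which a compressor does not report.

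The closest quantitative results count the words common to two random texts [12], [13]. For texts of comparable length our $\kappa$ is the exponent found there. The length of $u$ at which $\kappa$ falls below 1 is the crossover length obtained for the Lempel–Ziv code, by a scaling argument, in [14].

In this paper we show that the advantage of the correct sample has mean $|u|^{\kappa+o(1)}$ and competes with Gaussian noise of size $|u|^{1/2+o(1)}$, which is produced by the sorting. To our knowledge, neither the consistency nor the failure of this classifier has been proved before.

## II. Definitions and problem formulations

Let $A$ be a finite ordered alphabet with $|A|\ge2$. Logarithms are binary. A *source* is a stationary Markov measure of finite order under which every word has positive probability. Let $M\ge1$ bound the orders of the sources $\mu$ and $\nu$. We use the backward transition probabilities $\mu(a|v)=\mu(av)/\mu(v)$, $v\in A^M$. A function on $A^M$ is applied to a longer sequence through its first $M$ letters.

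*The code.* The Burrows–Wheeler transform $\mathrm{BW}(z)$ lists the letters $z_i$ of a word $z$ in the lexicographic order of the suffixes $z_{i+1}z_{i+2}\dots$. The convention at the end of the word, cyclic or with an end marker, will not matter.

The book stack keeps the alphabet in a list. It encodes a letter of current rank $r$ at cost $\ell(r)$ and moves that letter to rank 1. Let $C(w)$ be the total cost of a word $w$, starting from a fixed list. The *block-sorting code* $\varphi$ has length
$$|\varphi(z)|=C(\mathrm{BW}(z))+O(\log|z|).$$
The costs need not be integers, since arithmetic coding may be used.

We call $\ell$ *regular* if, for some nonzero finite measure $\omega$ on $[0,1]$,
$$\ell(r+1)-\ell(r)=\int\tau^{r-1}\,\omega(d\tau),\qquad 1\le r<|A|,$$
where $0^0=1$. The logarithmic costs $c_1+c_2\log r$ with $c_2>0$ are regular, with $\omega(d\tau)$ proportional to $(1-\tau)\,d\tau/\ln(1/\tau)$. So are the unary code $\ell(r)=r$ and the cost that counts runs. For a binary alphabet, regularity just means $\ell(2)>\ell(1)$.

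*The classifier.* Let $x,y,u$ be independent, with $x,u$ generated by $\mu$ and $y$ by $\nu\ne\mu$. Let $|x|=|y|=N$ and $|u|=n=n(N)\le N$. As $N\to\infty$, we assume
$$\frac{\log n}{\log N}\to\beta\in[0,1],\qquad \frac{\log n}{\log\log N}\to\infty. \tag{1}$$
Following [1], put
$$\Delta=\big(|\varphi(yu)|-|\varphi(y)|\big)-\big(|\varphi(xu)|-|\varphi(x)|\big).$$
The classifier is right when $\Delta>0$. It is *consistent* if, with probability 1, this holds for all large $N$.

We consider three problems:

i) Find the size of $\Delta$.

ii) Find the sources and lengths for which the classifier is consistent.

iii) Decide whether fitting the costs $\ell$ to the text prevents failure.

## III. The main theorems

Define
$$\Lambda(s,t)=\lim_{k\to\infty}\frac1k\log\sum_{v\in A^k}\nu(v)^s\mu(v)^t .$$
This is the logarithm of the Perron eigenvalue of the matrix on $A^M$ with transition weights $\nu(a|v)^s\mu(a|v)^t$. For memoryless sources it equals $\log\sum_a\nu(a)^s\mu(a)^t$. Put $\kappa=1$ if $\beta=0$, and otherwise
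$$\kappa=\min\{t+s/\beta:\ 0\le s,t\le1,\ \Lambda(s,t)\le0\}. \tag{2}$$
Since $\Lambda(0,0)>0=\Lambda(0,1)$, we have $0<\kappa\le1$.

**Theorem 1.** *For every $\ell$, $\operatorname{Var}\Delta\le n^{1+o(1)}$. Moreover:*

*i) If $\ell$ is regular, then $E\Delta=n^{\kappa+o(1)}$.*

*ii) If $\ell(1)\ne\ell(2)$ and $\kappa<1/2$, then $\Delta/\sigma$ converges in distribution to the standard normal law, for a sequence $\sigma=n^{1/2+o(1)}$ that does not depend on $\nu$.*

All proofs are in Appendix 2, but the mechanism is easy to describe. Mixing $u$ with a sample of its own source saves almost nothing on average and perturbs the length by about $\sqrt n$. Mixing it with the other sample costs something only where the two texts meet in the sorted list. There are about $n^\kappa$ such places, and distant sources rarely meet.

**Theorem 2.**

*i) If $\ell$ is regular and $\kappa>1/2$, the classifier is consistent.*

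*ii) If $\ell(1)\neq\ell(2)$ and $\kappa<1/2$, its error probability tends to $1/2$, however ties are broken.*

*iii) For regular $\ell$, it is consistent for all pairs of distinct sources if and only if $\beta=0$.*

As $\nu\to\mu$ with $M$ fixed, $\kappa\to1$. Thus sufficiently close sources are always told apart. For the coins of the Introduction with $\beta=1$, convexity and symmetry place the minimum in (2) at $s=t$, so
$$\kappa=\frac{2}{\log\big(1/(p(1-p))\big)}.$$
The threshold is therefore $p(1-p)=1/16$.

The condition $n/N\to0$ of [1] does not prevent failure, whereas $\log n/\log N\to0$ does. In particular, a failing classifier becomes consistent if most of $u$ is discarded. This is not a counterexample to a statement about strictly universal codes, because the book stack on single letters does not in general reach the entropy.

*Fitted costs.* Suppose that rank $r$ occurs $c_r$ times in the encoding of $z$. A code $\psi$ that fits its costs to these counts has length
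$$|\psi(z)|=\sum_r c_r\log(|z|/c_r)+O(\log|z|).$$

**Theorem 3.** *Suppose that $\mu$ and $\nu$ have the same limiting rank frequencies $\rho(r)$, as they do when one is obtained from the other by renaming letters. The error probability of the classifier based on $\psi$ tends to $1/2$ if $\kappa<1/2$ and $\rho(1)\ne\rho(2)$. It tends to $0$ if $\kappa>1/2$ and $-\log\rho$ is regular.*

For the coins, $\rho(2)=2p(1-p)<1/2$, so fitting leaves the threshold unchanged.

We do not settle the case $\kappa=1/2$, or consistency for costs that are not regular. The theorems do not cover programs such as bzip2, which bound the block size and switch between several cost tables.

## IV. Appendix 1

*The book stack.* Except at its first occurrence, the rank of a letter is one plus the number of distinct letters seen since its previous occurrence. Hence
$$C(vw)=C(v)+C(w)+O(1), \tag{3}$$
and inserting, deleting or replacing a letter changes $C$ by $O(1)$. If $v$ contains every letter, it determines the stack, and
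$$C(wvw')=C(wv)+C(vw')-C(v). \tag{4}$$
So edits separated by an untouched stretch containing every letter have additive effects. Also, the effect of an edit can be computed in any surrounding segment that, on each side, contains every letter or reaches the end of the word.

For independent letters with a common positive law $p$, the mean cost of the $k$th letter converges exponentially fast to a limit $R(p)$.

**Lemma 1.** *Let $w$ have independent letters with laws $p_1,\dots,p_T$, taken from a fixed finite set of positive laws. Let $J=\#\{i:p_i\neq p_{i+1}\}$ and $G=EC(w)-\sum_iR(p_i)$. Then $G=O(J+1)$. If $\ell$ is regular, then $G\ge cJ-O(1)$ for some $c>0$.*

*Proof.* The first statement follows from (3) by cutting $w$ at the changes of law.

For the second we extend the pairwise decomposition known for $\ell(r)=r$ [15]. For $a\in A$ and nonempty $B\subset A\setminus\{a\}$, put
$$w_B=\int(1-\tau)^{|B|-1}\tau^{|A|-1-|B|}\,\omega(d\tau)\ge0 .$$
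For $S\subset A\setminus\{a\}$, the binomial theorem gives
$$\sum_{B:\,B\cap S\ne\emptyset}w_B=\int\sum_{k=0}^{|S|-1}\tau^k\,\omega(d\tau)=\ell(|S|+1)-\ell(1).$$
Erase from $w$ the letters outside $B\cup\{a\}$, and let $Z_{a,B}$ count the places where $a$ now follows a letter of $B$. Then
$$C(w)=T\ell(1)+\sum_{a,B}w_BZ_{a,B}+O(1).$$

Let $i_1<i_2<\dots$ be the surviving positions and $\gamma_i=p_i(a)/(p_i(a)+p_i(B))$. Given these positions, $Z_{a,B}$ has mean
$$\sum_k(1-\gamma_{i_k})\gamma_{i_{k+1}}=\sum_k\gamma_{i_k}(1-\gamma_{i_k})+\frac12\sum_k(\gamma_{i_{k+1}}-\gamma_{i_k})^2+O(1).$$
The first sum on the right has expectation $\sum_ip_i(a)p_i(B)/(p_i(a)+p_i(B))$. The case of a constant law shows that these terms, together with $T\ell(1)$, make up $\sum_iR(p_i)$. Thus $G$ is, up to $O(1)$, the weighted mean of the sums of squares.

Either all singletons $B$ have positive weight, or all sets $B=A\setminus\{a\}$ do. In both cases $p_i\ne p_{i+1}$ forces $\gamma_i\ne\gamma_{i+1}$ for a pair $(a,B)$ of positive weight. Positions $i$ and $i+1$ both survive with probability bounded below. So each change of law contributes at least $c$. ∎

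*Functions of independent variables.* Let $F$ depend on finitely many independent variables, each with finitely many values. Let $\nabla_iF$ be $F$ minus its average over the $i$th variable.

At a given configuration, let $\delta_{ii}F$ be the largest absolute change in $F$ obtained by changing variable $i$. For $i\ne j$, let $\delta_{ij}F$ be the largest absolute mixed second difference obtained by changing variables $i$ and $j$. Put
$$\Gamma(F)=\sum_iE\Big(\sum_j\delta_{ij}F\Big)^2 .$$
By [16, Theorem 2], for $k\ge2$,
$$\|F-EF\|_k\le4\sqrt k\,\Big\|\Big(\sum_i(\delta_{ii}F)^2\Big)^{1/2}\Big\|_k . \tag{5}$$
The idea of deducing normality from second differences is taken from [17]. We prove the form that we need.

**Lemma 2.** *For nonconstant $F$,*
$$\Big(\sum_iE(\nabla_iF)^2\Big)^2\Big/\Gamma(F)\le\operatorname{Var}F\le\Gamma(F).$$
*If, along a sequence of functions, $\delta_{ii}F\le b$ everywhere and $b^2\Gamma(F)/(\operatorname{Var}F)^2\to0$, then $(F-EF)/\sqrt{\operatorname{Var}F}$ is asymptotically standard normal.*

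*Proof.* Let $e_k$ be the squared norm of the part of order $k\ge1$ in the Hoeffding decomposition of $F$. Then
$$\sum e_k=\operatorname{Var}F,\qquad \sum ke_k=\sum_iE(\nabla_iF)^2,\qquad \sum k^2e_k=\sum_{i,j}E(\nabla_i\nabla_jF)^2\le\Gamma(F).$$
The upper bound follows at once, and the lower bound is the Cauchy–Schwarz inequality.

Let $\mathcal F_j$ be generated by the first $j$ variables. The martingale differences $d_j=E[\nabla_jF|\mathcal F_j]$ sum to $F-EF$ and satisfy $|d_j|\le b$. Changing variable $i$ changes $d_j$ by at most $E[\delta_{ij}F|\mathcal F_j]$. Hence $V=\sum d_j^2$ satisfies
$$\delta_{ii}V\le2b\sum_jE[\delta_{ij}F|\mathcal F_j].$$
Doob's inequality and duality give $\|\sum_jE[a_j|\mathcal F_j]\|_2\le2\|\sum_ja_j\|_2$ for $a_j\ge0$. The Efron–Stein inequality therefore gives $\operatorname{Var}V\le16b^2\Gamma(F)$.

Thus $V/\operatorname{Var}F\to1$ in probability. Also $b^2/\operatorname{Var}F\to0$, since $\operatorname{Var}F\le\Gamma(F)$. These two conditions imply asymptotic normality by the martingale central limit theorem [18]. ∎

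## V. Appendix 2: proofs

Put $D=2\lceil\log^3N\rceil$ and $Q=D^4$. We write $\tilde O(z)$ for $O(zD^c)$ with a constant $c$. By (1), $\tilde O(1)\le n^{o(1)}$. A quantity is *negligible* if it is $O(e^{-cD})$ for some $c>0$. An event is *overwhelming* if its complement has negligible probability. Let $\theta<1$ be the largest backward transition probability of the two sources.

*A local model.* We generate each text from right to left by random maps. For a text with source $\mu$, take independent *marks* $\xi_1,\xi_2,\dots$. Each mark is a map $A^M\to A$ with independent values $\xi_i(v)\sim\mu(\cdot|v)$.

Let $F_i$ prepend the letter $\xi_i(S)$ to an infinite sequence $S$. This operation preserves $\mu$. After $M$ consecutive constant maps, the letters produced no longer depend on $S$. Hence, for a fixed sequence $\eta$, the limit of $F_1\cdots F_k(\eta)$ exists almost surely and has law $\mu$. We take the text to be its initial segment.

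To position $i$ we attach an *item*. It has *context* $S_i=F_{i+1}\cdots F_{i+D}(\eta)$, *letter* $\xi_i(S_i)$ and *law* $p_i=\mu(\cdot|S_i)$. The mark $\xi_i$ affects only the letter of item $i$ and the items $i-D,\dots,i-1$.

Let $\mathcal X,\mathcal Y,\mathcal U$ be the sets of items of $x,y,u$, built from independent marks, with $\nu$ used for $y$. For a set $\mathcal V$ of items, let $W(\mathcal V)$ be the cost $C$ of its letters sorted by context, with a fixed rule for ties. Put
$$I(\mathcal Y,\mathcal U)=W(\mathcal Y\cup\mathcal U)-W(\mathcal Y)-W(\mathcal U).$$

Two events are overwhelming.

- Every $D/2$ consecutive marks in use include $M$ consecutive constant ones, even after any one mark is changed. Then each item has the true letter, and its context agrees with the true infinite suffix in its first $D/2$ letters.
- No two true suffixes share their first $D/2$ letters. For a given pair this has probability at most $\theta^{D/2}$, as one sees by revealing letters from right to left.

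On these events, the items and the transform order the positions in the same way, apart from the last $D$ positions of each text. By (3), the code lengths equal the corresponding values of $W$ up to $O(D)$. So, with overwhelming probability,
$$\Delta=I(\mathcal Y,\mathcal U)-I(\mathcal X,\mathcal U)+O(D). \tag{6}$$
The first event also shows that $S_i$ falls in any lexicographic interval with the probability given by its source, up to a negligible error.

Below, $\mathcal V$ is $\mathcal Y$, $\mathcal U$ or $\mathcal Y\cup\mathcal U$. Its *intensity* $m_{\mathcal V}$ is $N\nu$, $n\mu$ or $N\nu+n\mu$, respectively. Let $d_{\mathcal V}(S,S')$ be the intensity of the interval between $S$ and $S'$. An item is located at its context. Except in Claim 4 we allow $\nu=\mu$, so the claims also apply with $\mathcal X$ in place of $\mathcal Y$.

A *variant* of an item is its context after at most two marks have been changed. Each item has $O(D^2)$ variants.

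**Claim 1.** *With overwhelming probability, every interval of $m_{\mathcal V}$-measure $Q$ contains at least $D^2$ items of $\mathcal V$ with each letter, and at most $\tilde O(1)$ variants of items of $\mathcal V$.*

*Proof.* It suffices to consider a fixed partition into $O(N)$ intervals of measure between $Q/4$ and $Q/2$. In such an interval, the mean number of items with a given letter is at least $cQ$. The mean number of items having a variant there is $O(D^2Q)$, since prescribing two marks multiplies probabilities by at most a constant.

Items whose positions are congruent modulo $D+1$ are independent. Apply the Chernoff bound to the class with the largest mean for the lower estimate, and to every class for the upper estimate. ∎

We call this the *spacing event*. A *descendant* of an item $k$ is the context of one of the items $k-D,\dots,k-1$ of the same text, when $\xi_k$ is given any value, possibly its present one. The next claim shows that changing a letter rarely moves other items into its own part of the list.

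**Claim 2.** *Let $1\le q=\tilde O(1)$.*

*a) The probability that $k\in\mathcal V$ has a descendant within $d_{\mathcal V}$-distance $q$ of $S_k$ is $\tilde O(1/N)$ for $k\in\mathcal Y$ and $\tilde O(1/n)$ for $k\in\mathcal U$.*

*b) Let $\mathcal V$ be $\mathcal U$ or $\mathcal X\cup\mathcal U$, and let $j\in\mathcal U$. The following event has probability $\tilde O(1/n)$: for some $k\in\mathcal V$, a descendant of $j$ is within $d_{\mathcal V}$-distance $q$ of $S_k$, and a descendant of $k$ is within that distance of $S_j$.*

*Proof.* Write $d=d_{\mathcal V}$. Prepending a nonempty word $w$ is a contraction: $d(wS,wS')\le\theta\,d(S,S')$. Its fixed point is $w^\infty=ww\dots$, so
$$d(S,w^\infty)\le d(S,wS)/(1-\theta). \tag{7}$$
With overwhelming probability, every descendant of $k$ is at negligible distance from $wS_k$ for some $w$ in a set $L_k$ of $O(D)$ words. We obtain $L_k$ by varying the length of $w$, the value of $\xi_k$ and the first $M$ letters of $S_k$. It depends only on $\xi_{k-D+1},\dots,\xi_{k-1}$, so it is independent of $S_k$.

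In a), inequality (7) puts $S_k$ in one of $O(D)$ intervals of intensity $O(q)$ determined by $L_k$. This gives the stated bounds.

In b), there are $w\in L_k$ and $w'\in L_j$ with $d(wS_k,S_j)=O(q)$ and $d(w'S_j,S_k)=O(q)$. By contraction and (7), $S_j$ is within $O(q)$ of $(ww')^\infty$, and $S_k$ is within $O(q)$ of $(w'w)^\infty$.

If $j,k$ belong to different texts or $|j-k|>2D$, then $S_j$, $S_k$ and $(L_j,L_k)$ are independent. The probability for this $k$ is then $\tilde O(|\mathcal V|^{-2})$. For each of the other $O(D)$ values of $k$, the context with the larger index is independent of $(L_j,L_k)$, and the probability is $\tilde O(|\mathcal V|^{-1})$. Summing over $k$ proves b). ∎

Let $W^*(\mathcal V)$ be the cost obtained by keeping the sorted order and redrawing all letters independently from their laws $p_i$.

**Claim 3.** $EW(\mathcal V)=EW^*(\mathcal V)+\tilde O(1)$.

*Proof.* By Claim 1, choose $K=\tilde O(1)$, $K\ge D$, so that with overwhelming probability any $K$ consecutive items contain every letter, both before and after redrawing. Up to $O(K)$, both costs are then sums of one bounded function of $K+1$ letters over all tuples of $K+1$ consecutive items.

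Call an ordered tuple of $K+1$ items *stable* if its positions within each text differ by more than $D$, and it is consecutive for every assignment of its own marks. Stability is determined by the other marks, and so are the contexts of a stable tuple. Given the other marks, its letters are independent with laws $p_i$. Stable tuples therefore contribute equally to $EW$ and $EW^*$.

On the spacing event, every consecutive tuple spans a distance at most $q=\tilde O(1)$. Suppose that no member has a descendant within distance $q$ of its own context. Then its positions within each text differ by more than $D$, so every context depends on at most one of its marks. Any context affected by these marks is a descendant of a member, before and after reassignment, and stays outside the span. So the tuple is stable.

By Claim 2a, the mean number of consecutive tuples that are not stable is $\tilde O(1)$. ∎

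Let $H$ count the adjacent pairs in the sorted list $\mathcal Y\cup\mathcal U$ that come from different texts. Let $J$ count the adjacent pairs with different laws. Cutting the list at the $H$ places and using (3) gives
$$|I(\mathcal Y,\mathcal U)|=O(H+1). \tag{8}$$
A sorted list from a single source has fewer than $|A|^M$ changes of law. Apply Claim 3 and Lemma 1 to the three terms of $I$. The sums $\sum R(p_i)$ cancel, leaving
$$EI(\mathcal X,\mathcal U)=\tilde O(1),\qquad EI(\mathcal Y,\mathcal U)\ge c\,EJ-\tilde O(1), \tag{9}$$
where the second relation requires regular $\ell$.

**Claim 4.** *For $\nu\ne\mu$, we have $EH\le n^{\kappa+o(1)}$ and $EJ\ge n^{\kappa-o(1)}$.*

*Proof.* For $\beta=0$ the upper bound follows from $H\le2n$. For $\beta>0$, let $(s,t)$ attain (2). With overwhelming probability, each pair counted by $H$ has a longest common prefix $v$ of length less than $D/2$, which begins a true suffix in both texts. Each $v$ serves fewer than $|A|$ adjacent pairs. Since $\min(1,z)\le z^s$ for $0\le s\le1$,
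$$EH\le|A|\sum_{|v|<D/2}(N\nu(v))^s(n\mu(v))^t+o(1)=O(DN^sn^t)\le n^{\kappa+o(1)} .$$

For the lower bound, choose $v_0\in A^M$ with $\mu(\cdot|v_0)\ne\nu(\cdot|v_0)$, and let $k=O(\log N)$. Each $v\in A^k$ for which $v_0v$ begins a context in both texts gives a separate change of law. Using only every $(D+1)$th item, we obtain
$$EJ\ge cD^{-2}\sum_{v\in A^k}\min(1,N\nu(v))\min(1,n\mu(v)). \tag{10}$$
If $\beta=0$, take $k=\lceil\log n/\log(1/\theta)\rceil$. For large $N$, all these words satisfy $n\mu(v)\le1\le N\nu(v)$, and the sum equals $n$.

Now let $\beta>0$. Put $g_1=-\partial_s\Lambda>0$ and $g_2=-\partial_t\Lambda>0$. The minimum in (2) lies on the smooth curve $\Lambda=0$ from $(0,1)$ to $(1,0)$, whose slope is $-g_1/g_2$. Since $\beta\le1$, we may choose a minimizer with $s<1$. There $g_1/g_2\le1/\beta$, with equality unless $s=0$.

Normalizing the matrix at $(s,t)$ by its Perron vector gives an ergodic Markov measure whose word probabilities are within constant factors of $\nu(v)^s\mu(v)^t$. By the law of large numbers for this measure, at least $2^{k(sg_1+tg_2)-o(k)}$ words of length $k$ satisfy
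$$\nu(v)=2^{-kg_1+o(k)},\qquad\mu(v)=2^{-kg_2+o(k)}.$$
Take $k=\lfloor\log n/g_2\rfloor$. There are then at least $n^{\kappa-o(1)}$ such words, and each contributes $n^{-o(1)}$ to (10). ∎

We next regard $I$ as a function of the marks.

**Claim 5.** *For $I=I(\mathcal Y,\mathcal U)$, we always have $\delta_{ij}I=O(D)$. On the spacing event, $\sum_i(\sum_j\delta_{ij}I)^2=\tilde O(n)$. In particular, $\Gamma(I)=\tilde O(n)$.*

*Proof.* The first bound follows from (3). Call the variants of the items affected by a mark its *sites*, and assume the spacing event.

Suppose that marks $i,j$ affect disjoint sets of items of $\mathcal V$, and that all sites of $i$ are at $d_{\mathcal V}$-distance more than $Q$ from all sites of $j$. Then $\delta_{ij}W(\mathcal V)=0$ by (4). By Claim 1, each $i$ therefore has only $\tilde O(1)$ indices $j$ with $\delta_{ij}I\ne0$.

Now let $i$ be a mark of $y$ with no site within $d_{\mathcal Y}$-distance $Q$ of a variant of an item of $\mathcal U$. Around each site of $i$, the lists $\mathcal Y$ and $\mathcal Y\cup\mathcal U$ coincide on a segment that, on each side, contains every letter or reaches the end of the list. This remains true when the items affected by $i$ and one further mark are moved, because $D^2>2D+2$.

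Perform the edits caused by changing mark $i$ one at a time. By (4), each has the same effect on $W(\mathcal Y)$ as on $W(\mathcal Y\cup\mathcal U)$. Hence $\delta_{ij}I=0$ for all $j$. By Claim 1, only $\tilde O(n)$ marks, including those of $u$, are not of this kind. ∎

It remains to show that the fluctuations of the three terms of $I(\mathcal X,\mathcal U)$ do not cancel.

**Claim 6.** *If $\ell(1)\ne\ell(2)$, then $I=I(\mathcal X,\mathcal U)$ satisfies $\sum_jE(\nabla_jI)^2\ge nD^{-c}$ for some constant $c$ and all large $N$.*

*Proof.* Here $\mathcal V$ is $\mathcal U$ or $\mathcal Z=\mathcal X\cup\mathcal U$. Note that $d_{\mathcal U}\le d_{\mathcal Z}$. Fix an item $j>D$ of $\mathcal U$ and put $\mathcal T=\{j-D,\dots,j\}$.

For $i\in\mathcal T$, let $B_i^{\mathcal V}$ consist of $i$ and the items of $\mathcal V\setminus\mathcal T$ within $d_{\mathcal V}$-distance $Q$ of $S_i$. Define the bounded variables
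$$\zeta_i^{\mathcal V}=W(B_i^{\mathcal V})-W(B_i^{\mathcal V}\setminus\{i\}),\qquad\zeta_i=\zeta_i^{\mathcal Z}-\zeta_i^{\mathcal U},\qquad f_j=\nabla_j\zeta_j .$$
The mark $\xi_j$ enters $\zeta_j$ only through the letter of $j$. So $f_j$ is determined by the items of $B_j^{\mathcal Z}\cup B_j^{\mathcal U}$, with their contexts and letters.

Call $j$ *exceptional* if the spacing event fails, or if one of the following holds for some $i\in\mathcal T$:

- $S_i$ is within $d_{\mathcal U}$-distance $Q$ of an endpoint of a cylinder of length $M$.
- For one of the two lists $\mathcal V$, some $k\in B_i^{\mathcal V}$ has a descendant within $d_{\mathcal V}$-distance $2Q$ of $S_k$.

Put $\varepsilon_j=P(j\text{ is exceptional})+1/n$. The first condition has probability $\tilde O(1/n)$. On the spacing event, an item $k$ can be responsible for the second condition for only $\tilde O(1)$ values of $j$. Claim 2a thus gives $\sum_j\varepsilon_j=\tilde O(1)$.

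*Step 1.* Let $I^\circ$ be $I$ computed without the items of $\mathcal T$. It does not depend on $\xi_j$, so $Ef_jI^\circ=0$. Also $I-I^\circ=O(D)$.

If $j$ is not exceptional, the items of $\mathcal T$ are at mutual $d_{\mathcal U}$-distances greater than $2Q$. Then (4) gives $I-I^\circ=\sum_{i\in\mathcal T}\zeta_i$. Hence
$$Ef_j\nabla_jI=Ef_j(I-I^\circ)=Ef_j^2+\sum_{i\in\mathcal T\setminus\{j\}}Ef_j\zeta_i+\tilde O(\varepsilon_j). \tag{11}$$

*Step 2.* We show that each term of the last sum is $\tilde O(\varepsilon_j)$. Fix $i\ne j$ and $\mathcal V$. For a set $B$ of more than $D$ items, let $G_B$ be the event that all assignments of the marks of $B$ give:

- the equality $B_i^{\mathcal V}=B$;
- the same contexts for the items of $B$, sharing their first $M$ letters;
- the same value of $f_j$.

These events are disjoint, and $G_B$ is determined by the marks outside $B$. Given those marks, on $G_B$ the letters of $B$ are independent with the common law $p_i$. Then $\zeta_i^{\mathcal V}$ is the difference of the costs of i.i.d. words of lengths $|B|$ and $|B|-1$. Its conditional mean is $R(p_i)$ up to a negligible error.

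Suppose that $j$ is not exceptional and that the event of Claim 2b, with $q=Q$, fails for both lists. We check that $G_B$ holds for $B=B_i^{\mathcal V}$. This set has more than $D$ items, and their contexts lie in one cylinder of length $M$. Its members are within $2Q$ of each other, so their positions within each text differ by more than $D$.

Every context affected by their marks is therefore, before and after reassignment, a descendant of some $k\in B$. It stays farther than $Q$ from $S_i$. It also stays farther than $Q$ from $S_j$, in $d_{\mathcal Z}$ if $k\in\mathcal X$ and in $d_{\mathcal U}$ if $k\in\mathcal U$. Otherwise the event of Claim 2b would occur, since $S_i$ is a descendant of $j$. Finally, $B$ is disjoint from $B_j^{\mathcal Z}\cup B_j^{\mathcal U}$, because $d_{\mathcal U}(S_i,S_j)>2Q$. So $f_j$ is unchanged, and $G_B$ holds.

It follows that $Ef_j(\zeta_i^{\mathcal V}-R(p_i))=\tilde O(\varepsilon_j)$ for both lists. Subtraction gives $Ef_j\zeta_i=\tilde O(\varepsilon_j)$.

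*Step 3.* We bound $Ef_j^2$ from below. Let $G'_B$ be the event that all assignments of the marks of $B$ give $B_j^{\mathcal Z}\cup B_j^{\mathcal U}=B$ with the same contexts, and that in $B_j^{\mathcal Z}$ the item $j$ has at least two successors and three predecessors, the nearest predecessor $k$ being in $\mathcal X$.

Again these events are disjoint, and $G'_B$ is determined by the marks outside $B$. By the argument of Step 2, one of them occurs whenever $j$ is not exceptional and its predecessor in $\mathcal Z$ belongs to $\mathcal X$.

Condition on the marks outside $B$, on the event $G'_B$, and fix letters $a\ne b$. With probability bounded below, the two letters before $k$ are $ba$ and the two after $j$ are $ab$. If the letters of $k,j$ are $aa$, $bb$, $ab$ or $ba$, then the four ranks starting at $k$ are, respectively,
$$(1,1,1,2),\quad(2,1,2,2),\quad(1,2,2,2),\quad(2,2,1,2).$$
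The resulting stack is the same in all four cases. So the mixed difference of $W(B_j^{\mathcal Z})$ in these two letters is $2(\ell(1)-\ell(2))$.

No other term of $f_j$ depends on both letters. One of the four cases therefore has $|f_j|\ge|\ell(1)-\ell(2)|/2$, and
$$Ef_j^2\ge c\,P(\text{the predecessor of }j\text{ in }\mathcal Z\text{ belongs to }\mathcal X)-O(\varepsilon_j).$$

On the spacing event, a run of items of $\mathcal U$ in $\mathcal Z$ spans a $d_{\mathcal X}$-distance at most $Q$, and hence has length $\tilde O(1)$. So there are at least $n/\tilde O(1)$ runs. Summing (11) over $j$ gives $\sum_jEf_j\nabla_jI\ge n/\tilde O(1)$. Since $\sum_jEf_j^2=O(n)$, the Cauchy–Schwarz inequality proves the claim. ∎

*Proof of Theorem 1.* Since $\Delta=O(N)$, events of negligible probability do not affect our moment estimates. The variance bound follows from (6), Claim 5 and Lemma 2. Part i) follows from (6), (8), (9) and Claim 4.

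For ii), put $\sigma^2=\operatorname{Var}I(\mathcal X,\mathcal U)$. Claims 5 and 6 and Lemma 2 give $\sigma^2=n^{1+o(1)}$. The second part of Lemma 2 then applies with $b=O(D)$. Together with (9), it shows that $I(\mathcal X,\mathcal U)/\sigma$ is asymptotically standard normal. By (8) and Claim 4,
$$E|I(\mathcal Y,\mathcal U)|\le n^{\kappa+o(1)}=o(\sigma).$$
The result follows from (6). ∎

*Proof of Theorem 2.* Apply (5) with $k=\lceil\log N\rceil$ to either term $I$ in (6). By Claim 5,
$$\|I-EI\|_k\le\tilde O(\sqrt n)+\tilde O(\sqrt N)\,e^{-cD/k}=\tilde O(\sqrt n).$$
By Markov's inequality, $|I-EI|$ exceeds four times this bound with probability at most $4^{-k}\le N^{-2}$. If $\ell$ is regular and $\kappa>1/2$, Theorem 1 now gives $P(\Delta\le0)=O(N^{-2})$. The Borel–Cantelli lemma proves i).

Part ii) follows from Theorem 1 ii).

For iii), $\beta=0$ gives $\kappa=1$. If $\beta>0$, take memoryless sources that give probability $1-\epsilon$ to two different letters. At $(s,t)=(\beta/5,1/5)$ and for small $\epsilon$,
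$$\sum_a\nu(a)^s\mu(a)^t\le|A|\epsilon^{\beta/5}\le1 .$$
Thus $\kappa\le2/5$, and ii) applies. ∎

*Proof of Theorem 3.* All $\rho(r)$ are positive. Let $\varphi$ have the costs $\ell=-\log\rho$. For a word $z$ of length $T$, bounding the Kullback–Leibler divergence by the $\chi^2$ distance gives
$$\big||\psi(z)|-|\varphi(z)|\big|=O\Big(\log T+\frac1T\sum_r(c_r-T\rho(r))^2\Big).$$

The count $c_r$ is itself a book stack cost, with $\ell$ the indicator of $r$. For $z=x,y,u$, Claim 3 and Lemma 1 give $Ec_r=T\rho(r)+\tilde O(1)$. The Efron–Stein inequality gives $\operatorname{Var}c_r=\tilde O(T)$, since one mark changes $W$ by $O(D)$. By (9), Claim 5 and Lemma 2, the same bounds hold for $xu$. By (8), with overwhelming probability the counts of $yu$ differ from the sums of those of $y$ and $u$ by $O(H+D)$.

So, with probability tending to 1, the statistics $\Delta$ of the two codes differ by at most
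$$\tilde O(1)+O(H^2/N)\le n^{o(1)}\big(1+n^{2\kappa}/N\big). \tag{12}$$
If $\kappa<1/2$, this is $o(\sigma)$, and Theorem 1 ii) gives the limit $1/2$.

Let $\kappa>1/2$. The irreducible matrix defining $\Lambda(1/2,1/2)$ has row sums at most 1, and one of them is less than 1. Hence $\Lambda(1/2,1/2)<0$, and $\kappa<1$ when $\beta=1$. For every $\beta$, it follows that (12) is at most $n^{\kappa-\epsilon}$ for some $\epsilon>0$. By Theorem 1 and Chebyshev's inequality, the error probability tends to 0. ∎

## References

[1] B. Ryabko, A. Guskov, I. Selivanova, "Using data-compressors for statistical analysis of problems on homogeneity testing and classification," arXiv:1701.04028, 2017.

[2] O. Kukushkina, A. Polikarpov, D. Khmelev, "Using literal and grammatical statistics for authorship attribution," *Probl. Inf. Transm.*, vol. 37, 2001.

[3] D. Benedetto, E. Caglioti, V. Loreto, "Language trees and zipping," *Phys. Rev. Lett.*, vol. 88, 2002.

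[4] J. Hurwitz, E. Raff, C. Nicholas, "An introduction to compression-based machine learning," arXiv:2609.21309, 2026.

[5] M. Burrows, D. Wheeler, "A block-sorting lossless data compression algorithm," DEC SRC Research Report 124, 1994.

[6] B. Ryabko, "Data compression by means of a 'book stack'," *Probl. Inf. Transm.*, vol. 16, 1980.

[7] G. Manzini, "An analysis of the Burrows–Wheeler transform," *J. ACM*, vol. 48, 2001.

[8] M. Effros, K. Visweswariah, S. Kulkarni, S. Verdú, "Universal lossless source coding with the Burrows Wheeler transform," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] J. Ziv, N. Merhav, "A measure of relative entropy between individual sequences with application to universal classification," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[10] H. Cai, S. Kulkarni, S. Verdú, "Universal divergence estimation for finite-alphabet sources," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

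[11] S. Mantaci, A. Restivo, G. Rosone, M. Sciortino, "A new combinatorial approach to sequence comparison," *Theory Comput. Syst.*, vol. 42, 2008.

[12] P. Jacquet, "Common words between two random strings," *Proc. IEEE ISIT*, 2007.

[13] P. Jacquet, D. Milioris, W. Szpankowski, "Joint string complexity for Markov sources: small data matters," arXiv:1805.09025, 2018.

[14] A. Puglisi, D. Benedetto, E. Caglioti, V. Loreto, A. Vulpiani, "Data compression and learning in time sequences analysis," *Physica D*, vol. 180, 2003.

[15] J. Bentley, C. McGeoch, "Amortized analyses of self-organizing sequential search heuristics," *Commun. ACM*, vol. 28, 1985.

[16] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, vol. 33, 2005.

[17] S. Chatterjee, "A new method of normal approximation," *Ann. Probab.*, vol. 36, 2008.

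[18] D. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, 1974.
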